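\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathtools,braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\newcommand{\SU}{\mathsf{SU}}
\newcommand{\PU}{\mathsf{PU}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\GL}{\mathsf{GL}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
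\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\avg}{\mathbb{E}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{|}{|}

\title{Every universal set of two-qubit gates has a spectral gap on sufficiently many qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\calS$ be any finite set of two-qubit gates that generates a dense subgroup of $\SU(4)$.
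We bound the spectral gap of two random walks on $\SU(2^n)$ for all $n\ge n_0$, where $n_0$ is an absolute constant that we do not compute.
(i)~Applying a random gate of $\calS$ to a random ordered pair of qubits gives a gap $\Theta(1/n)$.
(ii)~A brickwork circuit with gates drawn from $\calS\cup\{\one,\SWAP\}$ has a gap $\Omega(1)$.
The bounds are uniform over all representations, with constants that depend only on $\calS$.
No algebraic or Diophantine condition is imposed on the gates.

It follows that, on any fixed number $n\ge n_0$ of qubits, every such gate set approximates every unitary within $\epsilon$ using the optimal number $\calO(\log\frac1\epsilon)$ of gates, without inverses.
The corresponding questions on fewer qubits, in particular on $\SU(4)$ itself, remain open.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Baer and Haah~\cite{BH} proved that random circuits of Haar-distributed two-qubit gates have a spectral gap of optimal order, uniformly over all representations.
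A quantum computer, however, usually has only finitely many gates.
For a finite gate set, a gap that is uniform over representations is hard to obtain even on a fixed number of qubits.
It is a theorem when the matrix entries are algebraic numbers~\cite{BG08,BG12,BdS}.
For other gates it is an instance of the spectral gap conjecture for compact Lie groups.
We prove this instance for all universal sets of two-qubit gates, once the number of qubits exceeds an absolute constant.

\begin{definition}
The \emph{spectral gap} of a probability measure $\nu$ on a compact group $G$ is
\[
 \Delta(\nu,G)=1-\sup_\rho\,\norm[\Big]{\avg_{g\sim\nu}\rho(g)},
\]
where $\rho$ ranges over the nontrivial irreducible unitary representations (irreps) of $G$.
\end{definition}

\begin{definition}
For $V\in\SU(4)$, let $V_{ij}$ denote $V$ acting on the ordered pair of qubits $(i,j)$.
A finite set $\calS\subset\SU(4)$ is \emph{universal} if the gates $V_{12},V_{21}$ with $V\in\calS$ generate a dense subgroup of $\SU(4)$.
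It defines two walks on $\SU(2^n)$ for $n\ge3$.
\begin{itemize}
\item All-to-All Random Gate $\nu_{\mathsf{All}}^\calS$.
Draw $V\in\calS$ and an ordered pair $(i,j)$ of distinct qubits uniformly, and apply $V_{ij}$.
\item Brickwork Random Circuit $\nu_{\mathsf{Brick}}^\calS$.
Draw a gate uniformly and independently from $\calS\cup\{\one,\SWAP\}$ for each bond $(i,i+1)$.
Apply the gates with $i$ odd, and then those with $i$ even.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ such that every universal $\calS\subset\SU(4)$ has a constant $c_\calS>0$ for which the following hold for all $n\ge n_0$.
\begin{enumerate}
\item $c_\calS/n\le\Delta(\nu^\calS_{\mathsf{All}},\SU(2^n))\le4/n$.
\item $\Delta(\nu^\calS_{\mathsf{Brick}},\SU(2^n))\ge c_\calS$.
\end{enumerate}
\end{theorem}

In (1), the set $\calS$ need not contain the identity, inverses, or $\SWAP$, and it may consist of a single gate.

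\begin{corollary}\label{cor:main}
Let $\calS\subset\SU(4)$ be universal, $n\ge n_0$, and $\epsilon\in(0,\frac12)$.
The implied constants below depend only on $\calS$.
\begin{enumerate}
\item Every element of $\SU(2^n)$ is within $\epsilon$ of a product of $\calO(n4^n\log\frac1\epsilon)$ gates $V_{ij}$ with $V\in\calS$.
\item For every $t\ge1$, one obtains an approximate unitary $t$-design with multiplicative error $\epsilon$ after $\calO(n^2t+n\log\frac1\epsilon)$ steps of $\nu^\calS_{\mathsf{All}}$, or after $\calO(nt+\log\frac1\epsilon)$ steps of $\nu^\calS_{\mathsf{Brick}}$.
\end{enumerate}
\end{corollary}

In particular, any one- or two-qubit gate can be compiled with $\calO(\log\frac1\epsilon)$ gates of $\calS$ by borrowing a bounded number of qubits in an arbitrary state.
This order is optimal by counting.

The proof gives no numerical value of $n_0$ or $c_\calS$, and no efficient compilation algorithm.
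It does not cover generic gates on three or more qubits or on qudits, nor brickwork circuits without $\SWAP$.

\subsection{Previous work}

Explicit finite subsets of $\SU(2)$ with optimal gap were constructed from number theory by Lubotzky, Phillips, and Sarnak~\cite{LPS}.
Gamburd, Jakobson, and Sarnak~\cite{GJS} conjectured that almost every tuple in $\SU(2)$ has a gap.
This is open, although the set of such tuples is known to be null or conull~\cite{Fisher,PS}.
Bourgain and Gamburd~\cite{BG08,BG12} proved a gap for dense subgroups of $\SU(d)$ with algebraic entries, and Benoist and de Saxc\'e~\cite{BdS} extended this to all compact simple Lie groups.
In these works algebraicity supplies a non-concentration estimate at exponentially small scales.
We use their criterion, and obtain the estimate from a different source.
For arbitrary generators, Varj\'u~\cite{Varju} proved a lower bound that decays polylogarithmically in the highest weight.

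Harrow, Recht, and Chuang~\cite{HRC} showed that a gap gives compilation with $\calO(\log\frac1\epsilon)$ gates.
For arbitrary inverse-closed gate sets, Kuperberg's algorithm~\cite{Kuperberg} achieves $\calO(\log^\alpha\frac1\epsilon)$ for any $\alpha>1.4404\ldots$.
See~\cite{OSH,BSZ} for gate sets without inverses.
These results need no extra qubits.

The optimal dependence on $n$ for Haar gates, uniformly in the representation, is due to~\cite{BH}.
Dong and Fan~\cite{DF} then found the exact gap.
Anshu et al.~\cite{ABHHT} used~\cite{BH} to build expanders on $\SU(2^n)$ from Clifford circuits and the $T$ gate, which are algebraic.
To our knowledge, a gap in all representations was not known for a positive-measure family of finite gate sets on any number of qubits.

\begin{remark}
Theorem~\ref{thm:main} cannot be deduced by finding an algebraic subgroup among the circuits.
For almost every $\calS$, a word in the gates whose characteristic polynomial has algebraic coefficients must have the same characteristic polynomial for all values of the gates.
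Setting all gates to $\one$ shows that this word evaluates to the identity.
\end{remark}

\subsection{Proof ideas}

There are four steps.

First, we find exact structure in an arbitrary gate set (\S\ref{sec:hidden}).
Adjoining permutations of the qubits enlarges the group of circuits only by a finite index.
On two qubits, $\SWAP$ is the reflection in a single vector, and hence so is $V\,\SWAP\,V^{-1}$.
In the Schmidt bases of that vector, the reflection conserves a particle number.
Inside the one-particle sector we encode $m$ qubits, on which suitable circuits act exactly as CNOT gates, Pauli gates, and Pauli rotations by one angle.
The angle is typically transcendental.

Second, we prove that the encoded gates have a gap for some fixed $m$ (\S\ref{sec:cnot}).
We show that a vector which is almost fixed by small rotations is close to a vector which is four times better fixed by much smaller rotations.
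Iteration reaches the wavelength of the representation, where almost invariance is impossible.
The factor of four is proved by contradiction.
We pass to a harmonic cocycle, as in~\cite{KS,Shalom}, while letting $m\to\infty$.
The Knabe argument in~\cite{BH} discards products of commuting terms because they are nonnegative.
In our limit, harmonicity forces such products to vanish.
From this we deduce that a large subgroup of the two-qubit gates acts on the relevant vectors through $16\times16$ matrices with commuting entries.
Thom's almost laws~\cite{Thom} then give words on which the cocycle is small.
Almost laws play a comparable role in the proof of the height gap in~\cite{CHL}.

Third, the gap on the encoded qubits keeps the physical walk from concentrating near closed subgroups, so the criterion of~\cite{BdS} gives a gap on $n_0$ qubits (\S\ref{sec:transfer}).
Finally, comparison with Haar gates gives the dependence on $n$ (\S\ref{sec:circuits}).

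\subsection{Conventions and remarks}

Representations are unitary, and we often write $gv$ for $\rho(g)v$.
The norm of a matrix is its operator norm.
On three or more qubits, $\SWAP$ has determinant $1$.
The set $\calP_2$ consists of the $15$ Hermitian nonidentity Pauli operators on two qubits.
For any $P,Q\in\calP_2$, some element of $\calP_2$ anticommutes with both.
We use the standard fact that every sufficiently fine net in $\SU(d)$ generates a dense subgroup; it follows from the Solovay--Kitaev recursion~\cite{DN}.

For a set $A$ of qubits, $\GL(A)$ is the group generated by the CNO\-T gates in $A$.
It acts on bit strings as the general linear group over $\FF_2$, and contains the permutations of $A$.
Adding the gates $X_i,Z_i$ for $i\in A$ gives the group $\sF(A)$, whose elements are $\pm X^xZ^zg$ with $g\in\GL(A)$.
We put $\sF_m=\sF(\{1,\dots,m\})$.
When $A$ is infinite, all elements are understood to have finite support.

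For group elements, $[g,h]=g^{-1}h^{-1}gh$.
For a projector $p$ and a unitary $\gamma$ on disjoint sets of qubits, put $\sC_p(\gamma)=p\otimes\gamma+(\one-p)\otimes\one$.
If $p,p'$ commute, then
\begin{equation}\label{eq:control}
 [\sC_p(\gamma),\sC_{p'}(\gamma')]=\sC_{pp'}([\gamma,\gamma']),
 \qquad\text{and in particular}\qquad
 [\gamma,\sC_p(\gamma')]=\sC_p([\gamma,\gamma']).
\end{equation}
This is the commutator trick familiar from~\cite{Barrington}.
A \emph{$Z$-control} on qubit $j$ is an eigenprojector of $Z_j$, and an \emph{$X$-control} is an eigenprojector of $X_j$.
The gate $\sC_p(X_i)$ lies in $\sF(\{i,j\})$ for a $Z$-control $p$, and so does $\sC_p(Z_i)$ for an $X$-control $p$.

\section{Hidden Pauli rotations}\label{sec:hidden}

\begin{proposition}\label{prop:hidden}
Let $\calS$ be universal and $m\ge2$.
On $2^{m+2}$ qubits there are a subspace $W\cong(\CC^2)^{\otimes m}$ and a finite set $\Sigma_0$ of products of gates $V_{ij}^{\pm1}$ and qubit permutations, with the following property.
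The set $\Sigma_0$ preserves $W$, and the group that it induces in $\PU(W)$ contains the image of $\sF_m$ and a dense subgroup of the group $\PU(4)$ of the first two encoded qubits.
\end{proposition}

\begin{proof}
By universality, some two-qubit circuit $V$ maps the singlet to a state whose Schmidt decomposition is
\[
 \ket\psi=\cos\theta\ket{1}\ket{0}+\sin\theta\ket{0}\ket{1},\qquad 0<\theta<\pi/10 .
\]
Here the two qubits have their own orthonormal bases, which we call the first and second Schmidt basis.
Put $r=V\,\SWAP\,V^{-1}=\one-2\ket\psi\!\bra\psi$.
This gate fixes $\ket0\ket0$.

Name the qubits $a_{x,\varepsilon}$ and $b_{x,\varepsilon}$, with $x\in\FF_2^m$ and $\varepsilon\in\{0,1\}$.
Use the first Schmidt basis on all $a$-qubits and the second on all $b$-qubits.
Let $e(w)$ be the product state in which qubit $w$ is $\ket1$ and the others are $\ket0$.
Embed $\CC^{2^m}\otimes\CC^2=\CC^{2^m}\oplus\CC^{2^m}$ isometrically by
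\[
 \ket x\otimes\binom10\mapsto\frac{e(a_{x,0})-e(a_{x,1})}{\sqrt2},\qquad
 \ket x\otimes\binom01\mapsto\frac{e(b_{x,0})-e(b_{x,1})}{\sqrt2}.
\]
By permuting the $a$-qubits among themselves and the $b$-qubits among themselves, we can act on this space by $f\oplus f'$ for any signed permutation matrices $f,f'$.
The product $R$ of the gates $r$ on all pairs $(a_{x,\varepsilon},b_{x,\varepsilon})$ acts as $\one\otimes r_0$, where
\[
 r_0=\begin{pmatrix}-\cos2\theta&-\sin2\theta\\-\sin2\theta&\cos2\theta\end{pmatrix},\qquad
 r_0^2=\one,\qquad
 (Zr_0)^2=\begin{pmatrix}\cos4\theta&\sin4\theta\\-\sin4\theta&\cos4\theta\end{pmatrix}.
\]
For $P\in\{X_1,Z_1\}$ and $p=(\one-P)/2$, we have $\one\oplus P=\sC_p(Z)$.
Hence $((\one\oplus P)R)^2$ acts as $\sC_p((Zr_0)^2)$.

Let $\Sigma_0$ consist of these two circuits and of permutations acting as $f\oplus f$ for $f\in\sF_m$.
They preserve $W=\CC^{2^m}\otimes\binom1\ii$.
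Up to phases, they act there as $e^{-2\ii\theta X_1}$, $e^{-2\ii\theta Z_1}$, and $f$.
The first two are rotations of the Bloch sphere about perpendicular axes by the angle $4\theta\in(0,2\pi/5)$.
No proper closed subgroup of $\SO(3)$ contains both.
Together with $\sF_2$, they therefore generate a dense subgroup of $\PU(4)$.
\end{proof}

\section{Circuits with exact CNOT gates}\label{sec:cnot}

\begin{theorem}\label{thm:cnot}
There is an absolute constant $m$ with the following property.
Suppose that a finite set $\Sigma\subset\PU(2^m)$ generates a group containing the image of $\sF_m$ and a dense subgroup of the group $\PU(4)$ of qubits $1,2$.
Then there is $c>0$ such that
\[
 \sum_{\sigma\in\Sigma}\norm{\sigma v-v}^2\ge c\norm v^2
\]
for every vector $v$ in every representation of $\PU(2^m)$ without nonzero fixed vectors.
\end{theorem}

An \emph{$s$-frame}, for $0<s<1$, is a tuple $a=(a_P)_{P\in\calP_2}$ in $\SU(4)$ with $\norm{a_P-\one-\ii sP}\le s/2$ for all $P$.
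Elements of $\SU(4)$ act on qubits $1,2$, unless another ordered pair is shown as a superscript.

\begin{proposition}\label{prop:step}
There are integers $m,C\ge2$ with the following property.
Let $v$ be an $\sF_m$-fixed vector in a representation of $\PU(2^m)$.
Let $a$ be an $s$-frame with $s\le1/C$, and let $\delta>0$ satisfy $\norm{a_Pv-v}\le\delta$ for all $P$.
Then there are an $\sF_m$-fixed vector $v'$ and an $s'$-frame $a'$ such that
\[
 s^C\le s'\le s^2,\qquad \norm{v'-v}\le C\delta,\qquad \norm{a'_Pv'-v'}\le\delta/4\quad\text{for all }P.
\]
\end{proposition}

We first deduce the theorem, and prove the proposition in \S\S\ref{ss:limit}--\ref{ss:frame}.
We will use two elementary facts about frames.
Multiply the $16$ Pauli conjugates $Qa_PQ$, inverting those for which $Q$ anticommutes with $P$.
This extracts the $P$-component of $\log a_P$, so for small $s$ the product is
\begin{equation}\label{eq:clean}
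 \one+\ii\lambda sP+\calO(s^2)\qquad\text{with }7\le\lambda\le25 .
\end{equation}
Next, if $P,Q$ anticommute and $PQ=\pm\ii R$, then the commutator of elements with leading terms $\ii\lambda s^qP$ and $\ii\lambda's^{q'}Q$ has leading term $\mp2\ii\lambda\lambda's^{q+q'}R$.

Write $\abs b=\norm{b-\one}$ for $b\in\SU(4)$.
The next lemma is the usual shrinking by commutators; compare~\cite{DN,Kuperberg}.

\begin{lemma}\label{lem:shrink}
Given $C$, there are $\kappa\in(0,\frac1C)$ and $L$ with the following property.
Let $a$ be an $s$-frame with $s\le\kappa^2$, let $\abs b\le\kappa$, and let $1\le q\le2C$ be an integer.
Then some word $g$ of length at most $L$ in the Pauli conjugates of $a$ satisfies
\[
 \kappa s^q\abs b\le\abs{[g,b]}\le\kappa^{-1}s^q\abs b .
\]
\end{lemma}

\begin{proof}
The average of $QbQ$ over the $16$ Paulis is $\frac14\Tr(b)\one$, and $\frac14\Tr b=1+\calO(\abs b^2)$.
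Hence $\norm{Pb-bP}\ge\abs b/2$ for some $P\in\calP_2$.
Iterated commutators of the elements~\eqref{eq:clean} give $g=\one+\ii\lambda s^qP+\calO(s^{q+1})$.
Here $\abs\lambda$ lies between two positive constants, and all constants depend only on $C$.
Now
\[
 \abs{[g,b]}=\norm{(g-\one)(b-\one)-(b-\one)(g-\one)}=\abs\lambda s^q\norm{Pb-bP}+\calO(s^{q+1}\abs b),
\]
and we take $\kappa$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cnot}]
Take $m,C$ from Proposition~\ref{prop:step}, and put $s_0=\kappa^2$.
Let $v$ be a unit vector in a nontrivial irrep $\rho$, and put $\delta=\max_{\sigma\in\Sigma}\norm{\sigma v-v}$.
The group $\langle\Sigma\rangle$ is dense, so $\delta>0$.
We need a lower bound on $\delta$ that is independent of $\rho$ and $v$.
Implied constants may depend on $\Sigma$.

The average $v_0$ of $v$ over $\sF_m$ is within $\calO(\delta)$ of $v$.
The group $\langle\Sigma\rangle$ contains the image of an $s_0$-frame, which we fix, and this frame moves $v_0$ by $\calO(\delta)$.
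Iterating Proposition~\ref{prop:step} gives $s_j$-frames $a^{(j)}$ with $s_j^C\le s_{j+1}\le s_j^2$.
It also gives vectors $v_j$ converging to an $\sF_m$-fixed vector $v_\infty$, with $\norm{v_j-v_\infty}=\calO(4^{-j}\delta)$.
The function $\ell(b)=\norm{bv_\infty-v_\infty}$ is subadditive and is invariant under inversion and Pauli conjugation.
It satisfies $\ell(a_P^{(j)})=\calO(4^{-j}\delta)$.

We claim that for every $t\in(0,s_0/2]$ there is $b\in\SU(4)$ with
\begin{equation}\label{eq:allscales}
 t\le\abs b\le ts_0^{-2},\qquad \ell(b)=\calO(\delta).
\end{equation}
Let $J$ be the last index with $s_J\ge2t$, and start with $b=a_P^{(J)}$ for any $P$.
Since $s_J^C<2t$, we have $t\le\abs b\le ts_J^{-2C}$.
For $j=J,J-1,\dots,0$, suppose that $t\le\abs b\le ts_j^{-2C}$.
If $\abs b\le ts_j^{-2}$, do nothing.
Otherwise take the largest $q$ with $\kappa s_j^q\abs b\ge t$, so that $1\le q\le2C$.
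Replace $b$ by the commutator $[g,b]$ that Lemma~\ref{lem:shrink} gives for $a^{(j)}$; this does not increase $\abs b$.
In both cases we now have $t\le\abs b\le ts_j^{-2}$.
For $j\ge1$ this is at most $ts_{j-1}^{-2C}$, so the process continues.
Step $j$ changes $\ell(b)$ to at most $2\ell(b)+\calO(4^{-j}\delta)$.
At the end, $\ell(b)=\sum_j\calO(2^j4^{-j}\delta)$, which proves~\eqref{eq:allscales}.

Let $N=2^m$ and $M=\max\{\norm{\rd\rho(Y)}:Y\in\su(N),\ \norm Y\le1\}$.
We have $M\ge1$, since the eigenvalues of $\rd\rho(\ii Z_1)$ lie in $\ii\ZZ$ and are not all zero.
Let $c_\rho$ be the Casimir eigenvalue for the Frobenius norm $\norm\cdot_2$.
Then $M^2\le Nc_\rho$, and Schur's lemma for the adjoint representation gives
\[
 \avg_{g\sim\SU(N)}\norm{\rd\rho(gYg^{-1})v}^2=\frac{c_\rho\norm Y_2^2}{N^2-1}\ge(2\eta M\norm Y)^2,
 \qquad \eta=\tfrac12N^{-3/2}.
\]
Fix a finite $(\eta/2)$-net in $\langle\Sigma\rangle$.
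For every $Y$, it contains some $g$ with $\norm{\rd\rho(gYg^{-1})v}\ge\eta M\norm Y$.
Apply~\eqref{eq:allscales} with $t=\eta s_0^2/(2M)$, and put $Y=\log b$.
Then $\eta s_0^2/2\le M\norm Y\le\eta$, and
\[
 \calO(\delta)\ge\norm{gbg^{-1}v-v}\ge\eta M\norm Y-\tfrac12M^2\norm Y^2\ge\eta^2s_0^2/4 .\qedhere
\]
\end{proof}

\subsection{The limiting cocycle}\label{ss:limit}

For the rest of this section, suppose that Proposition~\ref{prop:step} is false.
For each $k\ge2$, choose a counterexample $(v_k,a_k,s_k,\delta_k)$ for $m=2k$ and $C=k$.
We suppress the index $k$ where possible.
For an ordered pair $T$ of qubits, define
\[
 H_T=\frac1{60}\sum_{P\in\calP_2}(a_P^T-\one)^\dagger(a_P^T-\one),\qquad
 H=\avg_{f\in\sF_{2k}}fH_Tf^{-1},\qquad v'=(\one-H)^kv,
\]
with all operators taken in the representation.
We have $0\preceq H_T,H\preceq\one$ and $\langle v,Hv\rangle\le\delta^2/4$, and $v'$ is fixed by $\sF_{2k}$.
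On $[0,1]$ we have $(1-(1-x)^k)^2\le kx$ and $x(1-x)^{2k}\le1/(2k)$.
The spectral theorem therefore gives
\begin{equation}\label{eq:smooth}
 \norm{v'-v}^2\le\frac{k\delta^2}4,\qquad
 \langle v',H_Tv'\rangle\le\frac{\delta^2}4,\qquad
 \norm{Hv'}^2\le\frac{\delta^2}{8k}.
\end{equation}
We will reach a contradiction by finding a frame $a'$ that works for this $v'$.

From now on, $a_P$ denotes the sequence $(a_{P,k})_k\in\prod_k\SU(4)$.
Let $\Lambda_0$ be the group generated by these sequences and their Pauli conjugates.
For $A\subseteq\{1,2,\dots\}$, let $\Gamma(A)$ be generated by the constant sequences in $\sF(A)$ and the elements $b^T$ with $b\in\Lambda_0$ and $T\subseteq A$.
We omit $A$ from the notation when it is the set of all qubits.

Fix a nonprincipal ultrafilter on the indices $k$.
The group $\Gamma$ acts on the ultraproduct of the representation spaces.
By~\eqref{eq:smooth}, the sequence
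\[
 \beta(\gamma)=\big((\gamma_kv'_k-v'_k)/\delta_k\big)_k
\]
is bounded for every $\gamma\in\Gamma$, so it defines a vector of the ultraproduct.
These vectors satisfy
\[
 \beta(\gamma\gamma')=\beta(\gamma)+\gamma\beta(\gamma'),\qquad
 \beta(f)=0,\qquad f\beta(\gamma)=\beta(f\gamma f^{-1})\qquad(f\in\sF).
\]
Their closed span $\calH$ is $\Gamma$-invariant.
The cocycle identity implies
\begin{equation}\label{eq:comm}
 \norm{\beta([\gamma,\gamma'])}=\norm{(\gamma-\one)\beta(\gamma')-(\gamma'-\one)\beta(\gamma)} .
\end{equation}

\begin{lemma}\label{lem:local}
If $A$ is finite and $\gamma\in\Gamma(A)$, then $\Gamma(A^c)$ fixes $\beta(\gamma)$.
If $O$ is an infinite set of qubits, then $\Gamma(O)$ fixes every $\sF(O)$-fixed vector of $\calH$.
\end{lemma}

\begin{proof}
Put $y_j=H_{(2j-1,2j)}v'/\delta$ for $j\le k$, and let $\bar y$ be their mean.
We have $\norm{y_j}\le\frac12$.
A single CNOT, $X_i$, or $Z_i$ fixes all but at most two of the $y_j$, so it moves $\bar y$ by at most $2/k$.
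Kassabov~\cite[Theorem~A$''$]{Kassabov} showed that the Kazhdan constant of $\mathsf{SL}(n;\FF_2)$ with respect to elementary matrices is at least $(31\sqrt n+700)^{-1}$.
Hence $\bar y$ is within $\calO(k^{-1/2})$ of a vector fixed by all CNOT circuits.
Every nontrivial $X^x$ or $Z^z$ is conjugate to $X_1$ or $Z_1$ by such a circuit.
Thus all of $\sF_{2k}$ moves $\bar y$ by $\calO(k^{-1/2})$.
The average of $\bar y$ over $\sF_{2k}$ is $Hv'/\delta$, so $\norm{\bar y}\to0$ by~\eqref{eq:smooth}.

By permutation symmetry, $\norm{\bar y}^2\ge(1-\frac1k)\langle y_1,y_2\rangle$.
Moreover,
\[
 \langle y_1,y_2\rangle=\frac1{60^2\delta^2}\sum_{P,Q}\norm[\big]{(a_Q^{(3,4)}-\one)(a_P^{(1,2)}-\one)v'}^2 .
\]
Therefore $\beta(a_P^{(1,2)})$ is fixed by each $a_Q^{(3,4)}$.
It is also fixed by $\sF(\{1,2\}^c)$, and hence by $\Gamma(\{1,2\}^c)$.
Equivariance and the cocycle identity give the first claim.

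For the second claim, approximate the fixed vector $\xi$ within $\epsilon$ by a vector fixed by some $\Gamma(A^c)$ with $A$ finite.
Any $\gamma\in\Gamma(O)$ is conjugate into $\Gamma(A^c)$ by a permutation in $\sF(O)$.
Hence $\norm{\gamma\xi-\xi}\le2\epsilon$.
\end{proof}

\subsection{Orthogonal controls}

Let $\Lambda\le\Lambda_0$ be invariant under Pauli conjugation.
For $P\in\calP_2$, the elements $[b,P]$ with $b\in\Lambda$ generate a Pauli-invariant normal subgroup $[\Lambda,P]$ of $\Lambda$.
Put $\sD\Lambda=\bigcap_P[\Lambda,P]$.
By~\eqref{eq:control}, controlled versions of the elements of $\sD\Lambda$ can be built from $\Lambda$ and controlled Paulis.
Writing $\Lambda^{(1)},\Lambda^{(2)}$ for the first two derived subgroups, define
\[
 \Lambda_1=\sD\Lambda_0,\qquad \Lambda_2=(\sD\Lambda_1)^{(2)},\qquad \Lambda_3=(\sD\Lambda_2)^{(1)} .
\]
Let $\sN(A)$ be the group generated by the $\sF(A)$-conjugates of $b^T$, for $b\in\Lambda_2$ and $T\subseteq A$.

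\begin{lemma}\label{lem:decouple}
Let $A$ be finite, let $p$ be a $Z$-control or an $X$-control on a qubit $j\notin A$, and let $\gamma,\gamma'\in\sN(A)$.
Then $\sC_{\one-p}(\gamma)$ and $\sC_p(\gamma')$ lie in $\Gamma$, and $\sC_p(\gamma')$ fixes $\beta(\sC_{\one-p}(\gamma))$.
\end{lemma}

\begin{proof}
Membership in $\Gamma$ follows from~\eqref{eq:control}, since $\Lambda_2\le\sD\Lambda_0$.
We treat a $Z$-control; for an $X$-control, replace $X_i$ by $Z_i$ in Step~i.
Put $\sigma=\sC_{\one-p}(\gamma)$, and fix a pair $T\subseteq A$.
As $\gamma$ may be replaced by any $\sF(A)$-conjugate, it suffices to treat $\gamma'=b^T$ with $b\in\Lambda_2$.

\emph{Step i. An average vanishes.}
Let $\tau=\sC_p(b^T)$ with $b\in\Lambda_1$, and let $O$ be the set of qubits other than $j$.
Exhaust $O\setminus A$ by increasing sets $B_n$ of size $n$.
Put $y(g)=(g^{-1}-\one)\beta(g)$, so that $fy(g)=y(fgf^{-1})$ for $f\in\sF$.
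The averages
\[
 \xi_n=\avg_{f\in\sF(A\cup B_n)}y(f\tau f^{-1})
\]
converge to the projection $\xi$ of $y(\tau)$ onto the $\sF(O)$-fixed vectors.
By Lemma~\ref{lem:local}, $\Gamma(O)$ fixes $\xi$.
For $i\in O$, conjugating $f\tau f^{-1}$ by $\sC_p(X_i)$ has the same effect as conjugating it by $X_i$.
Thus $\sC_p(X_i)$ fixes $\xi_n$ for large $n$, and hence fixes $\xi$.
By~\eqref{eq:control}, $\tau$ is a product of such gates and elements of $\Gamma(O)$, so $\tau\xi=\xi$.
But $y(\tau)$ is orthogonal to all $\tau$-fixed vectors.
Therefore $\xi=0$.

Each $\tau'=f\tau f^{-1}$ commutes with $\sigma$, because their controls are orthogonal.
By~\eqref{eq:comm}, $(\tau'-\one)\beta(\sigma)=(\sigma-\one)\beta(\tau')$, and so $\langle y(\sigma),y(\tau')\rangle=\norm{(\tau'-\one)\beta(\sigma)}^2$.
We conclude that
\begin{equation}\label{eq:avgzero}
 \avg_{f\in\sF(A\cup B_n)}\norm{(f\tau f^{-1}-\one)\beta(\sigma)}^2\longrightarrow0 .
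\end{equation}

\emph{Step ii. Generic terms vanish.}
The \emph{position} of $f\in\sF(O)$ is the tuple $(fX_tf^{-1},fZ_tf^{-1})_{t\in T}$, which consists of two signed $X$-strings and two signed $Z$-strings.
It determines $f\tau f^{-1}$.
In~\eqref{eq:avgzero}, the position is uniform on a set of size at most $2^{4(\abs A+n+1)}$.
Call $f$ \emph{generic} if the parts outside $A$ of the two $X$-strings are linearly independent over $\FF_2$, and likewise for the two $Z$-strings.

Left multiplication of $f$ by $\GL(B_n)$ does not change the summand, since this group fixes $\beta(\sigma)$.
If $g\in\GL(B_n)$ fixes a generic position, then the binary matrix $g-\one$ kills a given plane and has its image in a given subspace of codimension two.
There are at most $2^{(n-2)^2}$ such $g$, while $\abs{\GL(B_n)}\ge2^{n^2-2}$.
The orbit of a generic position thus has at least $2^{4n-6}$ elements.
It carries a weight in~\eqref{eq:avgzero} that is bounded below as $n\to\infty$.
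Hence $f\tau f^{-1}$ fixes $\beta(\sigma)$ for every generic $f$.

\emph{Step iii. Generic gates generate the others.}
Let $\calG$ be the group of all $g\in\Gamma(O)$ such that $\sC_p(g)$ lies in $\Gamma$ and fixes $\beta(\sigma)$.
It contains $f\Lambda_1^Tf^{-1}$ for every generic $f$.
Take four qubits in $O\setminus A$.
For $z,x\in\FF_2^2$, let $p_{z,x}$ project onto outcome $z$ for the first two in the $Z$-basis and outcome $x$ for the other two in the $X$-basis.
For invertible affine maps $\phi,\psi$ of $\FF_2^2$, the element
\[
 f_{\phi,\psi}=\sum_{z,x}p_{z,x}\otimes X^{\phi(z)}Z^{\psi(x)},
\]
with the second factor acting on $T$, lies in $\sF(O)$ and is generic.
Put $f_0=f_{\mathrm{id},\mathrm{id}}$.

Let $h$ be the control $\{z_1=\varepsilon\}$, and take $\phi(z)=(z_1,z_2+z_1+\varepsilon+1)$.
Conjugation of $b^T$ by $f_0^{-1}f_{\phi,\mathrm{id}}$ is conjugation by $\sC_h(P)$, where $P$ is $X$ on the second qubit of $T$.
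By~\eqref{eq:control}, $f_0^{-1}\calG f_0$ contains $\sC_h(b^T)$ for all $b\in\sD\Lambda_1$.
The same argument applies to controls on $z_2$, $x_1$, and $x_2$.
Taking commutators twice, we find that $f_0^{-1}\calG f_0$ contains $\sC_{p_{z,x}}(\Lambda_2^T)$ for all $z,x$.
Each of these groups is normalized by $f_0$, as $\Lambda_2$ is Pauli-invariant.
Multiplying over $z,x$ gives $\Lambda_2^T\le\calG$.
\end{proof}

\subsection{Commuting entries}

Let $\calM$ be the closed span of $\beta(\sN)$.
It is invariant under $\sN$ and $\sF$.
Scalars act trivially, so the Paulis act on $\calM$ as commuting involutions.
For a finitely supported string $P=X^xZ^z$, let $\calM_P$ be the subspace on which each Pauli acts by $+1$ or $-1$ according as it commutes or anticommutes with $P$.
Each $\beta(\gamma)$ is fixed by the Paulis outside a finite set.
Hence $\calM=\bigoplus_P\calM_P$, and the components $\beta(\gamma)_P$ span a dense subspace of $\calM_P$.

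Call $P$ \emph{mixed} if $x\ne0$ and $z\ne0$.
The mixed strings on a set $A$ of at least two qubits form two orbits under $\GL(A)$, distinguished by the parity $x\cdot z$.

\begin{lemma}\label{lem:stab}
If $P$ is mixed and $g\in\GL$ commutes with $P$, then $g$ acts trivially on $\calM_P$.
\end{lemma}

\begin{proof}
Let $u,w$ be finitely supported binary vectors with $u\cdot z=w\cdot x=u\cdot w=0$.
Given $\gamma\in\sN$, choose a finite $A$ that supports $P,u,w$ and has $\gamma\in\sN(A)$.
For $j\notin A$, put $p=\ket1\!\bra1_j$ and $c=\sC_p(X^u)$.
Lemma~\ref{lem:decouple} gives
\[
 \beta(\gamma)=\beta(\sC_{\one-p}(\gamma))+\beta(\sC_p(\gamma)),\qquad
 c\beta(\gamma)=\beta(c\gamma c^{-1})=\beta(\sC_{\one-p}(\gamma))+X^u\beta(\sC_p(\gamma)).
\]
Hence $(c-\one)(\one+X^u)\beta(\gamma)=0$.
Now $\frac12(\one+X^u)\beta(\gamma)$ is the sum of the components $\beta(\gamma)_Q$ over the strings $Q$ on $A$ that commute with $X^u$, and $c$ preserves each of these spaces $\calM_Q$.
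Thus $c$ fixes $\beta(\gamma)_P$.
In the same way, $c'=\sC_{\ket-\!\bra-_j}(Z^w)$ fixes $\beta(\gamma)_P$.

As binary matrices, $c=\one+ue_j^{\mathsf T}$ and $c'=\one+e_jw^{\mathsf T}$, so $[c,c']=\one+uw^{\mathsf T}$.
All these transvections therefore act trivially on $\calM_P$.
To see that they generate the stabilizer of $P$, change basis so that $x=e_1$ and $z=e_l$ with $l\in\{1,2\}$.
The stabilizer consists of the invertible matrices with first column $e_1$ and $l$-th row $e_l^{\mathsf T}$.
By Gaussian elimination, it is generated by the elementary matrices $\one+e_ie_{i'}^{\mathsf T}$ with $i\ne l$ and $i'\ne1$.
\end{proof}

Put $R_0=X_5Z_6$ and $R_1=X_5Z_5$.
Let $\calL$ be the sum of the spaces $\calM_{QSR_e}$, where $e\in\{0,1\}$, $Q$ is one of the $16$ strings on qubits $1,2$, and $S$ is one of the $16$ strings on qubits $3,4$.
It is invariant under $b^{(1,2)}$ and $b^{(3,4)}$ for $b\in\Lambda_2$.
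Define
\[
 N(b)=\norm[\big]{(b^{(1,2)}-\one)|_\calL}.
\]

\begin{lemma}\label{lem:entries}
There is a family of homomorphisms $\pi_\chi:\Lambda_2\to\UU(16)$ such that $N(b)=\sup_\chi\norm{\pi_\chi(b)-\one}$ for all $b\in\Lambda_2$.
\end{lemma}

\begin{proof}
We may assume $\calL\ne0$.
Let $\calK=\calM_{R_0}\oplus\calM_{R_1}$.
For a mixed string $P$ of parity $e$, choose $g\in\GL$ with $gR_eg^{-1}=P$.
Define $U_P:\calK\to\calM_P$ to be $g$ on $\calM_{R_e}$ and zero on the other summand.
By Lemma~\ref{lem:stab}, this does not depend on the choice of $g$, and $gU_P=U_{gPg^{-1}}$ for all $g\in\GL$.
The strings $QSR_0$ and $QSR_1$ have opposite parities.
Hence the maps $U_{Q,S}=U_{QSR_0}+U_{QSR_1}$ are isometries, and they identify $\calL$ with $\CC^{16}\otimes\CC^{16}\otimes\calK$.

The gate $b^{(1,2)}$ commutes with the Paulis and the CNOT gates on qubits $3,\dots,6$.
The Paulis show that it preserves the labels $S$ and $e$.
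The CNOT gates can carry $SR_e$ to whichever of $R_0,R_1$ has the same parity.
Therefore
\[
 U_{Q',S'}^\dagger\,b^{(1,2)}\,U_{Q,S}=\delta_{S'S}\,b_{Q'Q},\qquad\text{where}\quad
 b_{Q'Q}=\sum_{e}U_{Q'R_e}^\dagger\,b^{(1,2)}\,U_{QR_e}.
\]
Exchanging the pairs $(1,2)$ and $(3,4)$ is an element of $\GL$, and it exchanges the labels $Q$ and $S$.
In terms of matrix units $E$, we thus have on $\calL$
\[
 b^{(1,2)}=\sum_{Q',Q}E_{Q'Q}\otimes\one\otimes b_{Q'Q},\qquad
 b^{(3,4)}=\sum_{S',S}\one\otimes E_{S'S}\otimes b_{S'S},
\]
with the same entries in both formulas.
Gates on $(1,2)$ commute with gates on $(3,4)$, so all entries of all elements of $\Lambda_2$ commute with each other.
Their adjoints are the entries of the inverses.
They therefore generate a commutative $C^*$-algebra, and its characters $\chi$ give $\pi_\chi(b)=(\chi(b_{Q'Q}))_{Q',Q}$.
\end{proof}

The vectors $\beta(b)$ do not lie in $\calL$, but their norms can be computed there.

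\begin{lemma}\label{lem:copy}
There is a cocycle $B:\Lambda_3\to\calL$ such that $\norm{B(b)}=\norm{\beta(b)}$ for all $b\in\Lambda_3^{(1)}$.
\end{lemma}

\begin{proof}
Let $p$ range over the four joint eigenprojectors of $X_5$ and $Z_6$, and let $\varepsilon_p$ be the corresponding eigenvalue of $R_0$.
By~\eqref{eq:control}, the gate $b\in\Lambda_3$ with one or both of these two controls lies in the group $\sN(\cdot)$ of the qubits involved.
Put $\beta_p(b)=\beta(\sC_p(b))\in\calM$.
Distinct $p,p'$ have orthogonal controls on qubit $5$ or on qubit $6$, so $\sC_{p'}(\Lambda_3)$ fixes $\beta_p(b)$ by Lemma~\ref{lem:decouple}.
It follows that each $\beta_p$ is a cocycle for the action of $\Lambda_3$ on qubits $1,2$, and that $\beta(b)=\sum_p\beta_p(b)$.

Put $B=\sum_p\varepsilon_p\beta_p$.
The gates $Z_5$ and $X_6$ change its sign, while $X_5$, $Z_6$, and the Paulis outside $\{1,2,5,6\}$ fix it.
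So $B$ takes values in $\calL$.
The projection of $\beta_p$ onto the $\sC_p(\Lambda_3)$-fixed vectors is a homomorphism, and so it vanishes on $\Lambda_3^{(1)}$.
For $b\in\Lambda_3^{(1)}$ the four vectors $\beta_p(b)$ are therefore orthogonal, and the signs do not affect the norm.
\end{proof}

\subsection{A smaller frame}\label{ss:frame}

Say that $b\in\Lambda_0$ has \emph{degree} $q$, \emph{direction} $P\in\calP_2$, and \emph{coefficient} $\lambda\in\RR\setminus\{0\}$ if
\[
 b_k=\one+\ii\lambda s_k^qP+o(s_k^q)
\]
along the ultrafilter.
A Pauli-invariant subgroup of $\Lambda_0$ is \emph{rich} if it contains elements of all $15$ directions with a common degree.

\begin{lemma}\label{lem:rich}
The group $\Lambda_3$ is rich.
\end{lemma}

\begin{proof}
Since $s_k\to0$, the group $\Lambda_0$ is rich by~\eqref{eq:clean}.
The commutator of two rich groups is rich, because every element of $\calP_2$ is proportional to a product of two anticommuting ones.
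It remains to show that $\sD\Lambda$ is rich whenever $\Lambda$ is rich, say in degree $q$.

Given $P,R\in\calP_2$, choose $Q$ anticommuting with both.
If $b\in\Lambda$ has degree $q$ and direction $Q$, then so does $[b,P]$.
Its commutator with an element of $\Lambda$ of degree $q$ and direction proportional to $QR$ has degree $2q$ and direction $R$, and lies in the normal subgroup $[\Lambda,P]$.
Thus every $[\Lambda,P]$ is rich.
Their intersection contains their iterated commutator, so it is rich too.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
For unitaries $U,U'$ we have
\begin{equation}\label{eq:near}
 \norm{[U,U']-\one}\le2\norm{U-\one}\norm{U'-\one},\qquad
 \norm{[U,U']-\one}\le2\min\big(\norm{U-\one},\norm{U'-\one}\big).
\end{equation}
Choose $g_P\in\Lambda_3$ of direction $P$, with a common degree.
After taking powers, we may assume that all coefficients lie in an interval $[\lambda,1.1\lambda]$ with $\lambda>0$.
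Put $x=g_{X_1}$ and $y=g_{Y_1}$.

We first build an almost law, following~\cite{Thom}.
By the pigeonhole principle, there is $J$ such that each $U\in\UU(16)$ satisfies $\norm{U^j-\one}\le\frac14$ for some $1\le j\le J$.
Fix an even $h\ge J+3$, and let $w_j=[x^j,[x^j,\dots[x^j,y]\dots]]$ with $h$ commutators.
It has direction $Y_1$.
Put $u_0=x$, $u_j=[w_j,u_{j-1}]$, and $u=u_J$.
Then $u$ has direction $X_1$ or $Z_1$.
For each $\chi$ in Lemma~\ref{lem:entries}, the first inequality in~\eqref{eq:near} gives $\norm{\pi_\chi(w_j)-\one}\le2^{1-h}$ for some $j$.
The second gives $\norm{\pi_\chi(u)-\one}\le2^{J+1-h}$.
Hence $N(u)\le\frac14$.

Now put $b_0=y$ and $b_{l+1}=[u,b_l]$.
Every $b_l$ has a direction, which anticommutes with that of $u$.
By~\eqref{eq:near}, and by~\eqref{eq:comm} for the cocycle $B$,
\[
 N(b_l)\le2^{1-l},\qquad \norm{B(b_{l+1})}\le\tfrac14\norm{B(b_l)}+2^{1-l}\norm{B(u)} .
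\]
Thus both $N(b_l)$ and $\norm{B(b_l)}$ tend to zero.

Let $b_l$ have direction $Q$ and coefficient $\lambda'$.
For $P\in\calP_2$, choose $R$ anticommuting with $P$ and $Q$.
Let $P',P''\in\calP_2$ be proportional to $PR$ and $QR$, respectively.
With the appropriate sign, the element
\[
 a'_P=[g_{P'},[g_{P''},b_l]]^{\pm1}\in\Lambda_3^{(1)}
\]
has direction $P$ and coefficient in $[\mu,1.21\mu]$, where $\mu=4\lambda^2\abs{\lambda'}$.
Its degree $q\ge3$ does not depend on $P$.
Lemma~\ref{lem:copy} and~\eqref{eq:comm} give
\[
 \norm{\beta(a'_P)}=\norm{B(a'_P)}\le4\norm{B(b_l)}+4N(b_l)\max_{S\in\calP_2}\norm{B(g_S)} .
\]
Fix $l$ so that the right-hand side is less than $\frac14$, and put $s'_k=\mu s_k^q$.

Since $s_k\le1/k$, the following hold for all $k$ in a set belonging to the ultrafilter.
The tuple $a'_k$ is an $s'_k$-frame, $s_k^k\le s'_k\le s_k^2$, and $\norm{a'_{P,k}v'_k-v'_k}\le\delta_k/4$ for all $P$.
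Also $\norm{v'_k-v_k}\le k\delta_k$ by~\eqref{eq:smooth}.
This contradicts the choice of the $k$-th counterexample.
\end{proof}

\section{From encoded qubits to physical qubits}\label{sec:transfer}

Take $m$ from Theorem~\ref{thm:cnot}, and put
\[
 n_1=2^{m+2},\qquad n_0=3n_1+2,\qquad G=\SU(2^{n_0}).
\]
Let $\calS$ be universal, and let $\Sigma\subset G$ be the set of all gates $V_{ij}^{\pm1}$ with $V\in\calS$.
It generates a dense subgroup of $G$.

\begin{theorem}\label{thm:local}
There is $c>0$, depending on $\calS$, such that every vector $v$ in every representation of $G$ satisfies
\[
 \sum_{\sigma\in\Sigma}\norm{\sigma v-v}^2\ge c\norm{v-\Pi v}^2,
\]
where $\Pi$ is the projector onto the $G$-fixed vectors.
\end{theorem}

We use the following criterion, which has no algebraicity hypothesis.

\begin{theorem}[Benoist and de Saxc\'e {\cite[Theorem~1.1]{BdS}}]\label{thm:BdS}
Let $\mu$ be a symmetric probability measure on a connected compact simple Lie group.
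Suppose there are $C_1,c_2>0$ such that, for all sufficiently large $\ell$ and all proper closed subgroups $H$,
\[
 \mu^{*\ell}\big(\{g:d(g,H)\le e^{-C_1\ell}\}\big)\le e^{-c_2\ell}.
\]
Then $\mu$ has a positive spectral gap.
\end{theorem}

Place the circuits $\Sigma_0$ of Proposition~\ref{prop:hidden} on the first $n_1$ qubits, and let $K\le G$ be the closed group that they generate.
Restriction to $W$ is a continuous surjective homomorphism $\varphi:K\to\PU(2^m)$, and Theorem~\ref{thm:cnot} applies to $\varphi(\Sigma_0)$.
We have no control over the action of $K$ on the complement of $W$.
The next lemma, which uses the remaining qubits, lets us ignore it.

\begin{lemma}\label{lem:free}
Let $u$ be a vector in a finite dimensional representation of $G$ that is not fixed by $G$.
Then some point of the orbit $Gu$ has a finite stabilizer in $K$.
\end{lemma}

\begin{proof}
In this proof, brackets are Lie brackets.
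Choose $x\in Gu$ for which $\dim K_x$ is minimal.
Let $\fh\subsetneq\fg$ be the Lie algebra of $G_x$, and identify $\fp=\fh^\perp$ with the tangent space of $Gu$ at $x$.
Suppose that the Lie algebra of $K_x$ contains some $Y\ne0$.
By the slice theorem and minimality, $Y$ acts trivially on the normal space of $Kx$ in $Gu$.
Hence $\dim[Y,\fp]\le\dim K\le D$, where $D=4^{n_1}$.

The matrix $Y$ is traceless and acts on the first $n_1$ qubits.
It thus has at least two eigenspaces, each of dimension at least $2^{n_0-n_1}=4D$.
The space $[Y,\fg]=[Y,\fh]\oplus[Y,\fp]$ consists of the elements of $\fg$ that are block off-diagonal for these eigenspaces.
If $Z\in\fp$ commutes with $Y$, then $[Z,[Y,\fh]]=[Y,[Z,\fh]]\subseteq[Y,\fp]$.
So $Z$ acts on $[Y,\fg]$ with rank at most $2D$.

On the other hand, diagonalize $Y$ and $Z$ together.
If $Z\ne0$, at least $4D$ pairs of basis vectors lie in different blocks and have different eigenvalues of $Z$.
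Indeed, if $Z$ takes two values in one block, then each vector of another block differs from one of them.
Otherwise $Z$ is constant on blocks and two blocks differ.
This would make the rank at least $4D$.
Thus $Z=0$, and so $\dim\fp\le D$.

Finally, $\fh$ acts faithfully on $\fp$, since the kernel is a proper ideal of the simple algebra $\fg$.
Therefore $\dim\fg\le D+D^2$, which contradicts $\dim\fg=16D^3-1$.
\end{proof}

\begin{lemma}\label{lem:rep}
There is a finite dimensional representation $U$ of $G$, without nonzero fixed vectors, in which every proper closed subgroup fixes a unit vector.
\end{lemma}

\begin{proof}
Choose $\epsilon$ so that every $\epsilon$-net generates a dense subgroup of $G$.
By the Peter--Weyl theorem, some real-valued finite sum $\Phi$ of matrix coefficients has a positive integral and is negative outside the $\epsilon$-ball around $\one$.
Let $U$ be the sum of the nontrivial irreps occurring in $\Phi$.
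If a closed subgroup $H$ fixes no nonzero vector in $U$, then $\avg_{h\sim H}\Phi(gh)=\int_G\Phi>0$ for every $g$.
Then $H$ is an $\epsilon$-net, so $H=G$.
\end{proof}

Give $U$ the Lebesgue measure, and let $\Omega=\{u\in U:\frac12\le\norm u\le\frac32\}$.

\begin{proposition}\label{prop:small}
There is $c>0$ with the following property.
If $\eta>0$ and $f\in L^2(\Omega)$ is supported in a union of at most $c/\eta$ balls of radius $\eta$, then
\[
 \max_{\sigma\in\Sigma}\norm{\sigma f-f}\ge c\norm f .
\]
\end{proposition}

\begin{proof}
Suppose that $u\in U$ has a finite stabilizer $K_u$.
A sufficiently thin open tubular neighborhood $N$ of $Ku$ is $K$-invariant, and the nearest-point projection $N\to Ku\cong K/K_u$ is equivariant and Lipschitz.
Composing with $\varphi$ gives an equivariant Lipschitz map
\[
 \phi:N\longrightarrow X=\PU(2^m)/\varphi(K_u).
\]
It pushes Lebesgue measure forward to an invariant measure on $X$, and $\dim X>0$.
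By Lemma~\ref{lem:free} and density, the $\langle\Sigma\rangle$-translates of these neighborhoods cover $\Omega$.
Fix a finite subcover $\gamma_1^{-1}N_1,\dots,\gamma_r^{-1}N_r$, with maps $\phi_i:N_i\to X_i$.
Implied constants below do not depend on $f$, $\eta$, or $c$.

Let $\norm f=1$ and $\delta=\max_\sigma\norm{\sigma f-f}$.
Put $\tilde f=(\avg_\pi\abs{\pi f}^2)^{1/2}$, where $\pi$ ranges over the permutations of the $n_0$ qubits.
This function has norm $1$, is permutation-invariant, and is supported in $\calO(c/\eta)$ balls of radius $\eta$.
Permutations normalize $\Sigma$, so the triangle inequality gives $\norm{\sigma\tilde f-\tilde f}\le\delta$ for $\sigma\in\Sigma$.
Hence each $\gamma_i$ and each element of $\Sigma_0$ moves $\tilde f$ by $\calO(\delta)$.

For some $i$, the restriction $f_i$ of $\gamma_i\tilde f$ to $N_i$ has $\norm{f_i}^2\ge1/r$.
As $N_i$ is $K$-invariant, the elements of $\Sigma_0$ move $f_i$ by $\calO(\delta)$.
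Let $h\in L^2(X_i)$ be the square root of the conditional expectation of $f_i^2$ given $\phi_i$.
Then $\norm h=\norm{f_i}$.
By the conditional triangle inequality, the elements of $\varphi(\Sigma_0)$ move $h$ by $\calO(\delta)$.

The part of an $\eta$-ball in $N_i$ has an image of measure $\calO(\eta)$ in $X_i$.
For small $c$, the function $h$ therefore vanishes on at least half of $X_i$.
Its component orthogonal to the constants then has squared norm at least $\norm h^2/2\ge1/(2r)$.
Theorem~\ref{thm:cnot} now bounds $\delta$ from below by a positive constant, and we decrease $c$ if necessary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\mu$ be the equal mixture of the point mass at $\one$ and the uniform measure on $\Sigma$.
Its averaging operator $T$ on $L^2(\Omega)$ satisfies $0\preceq T\preceq\one$.
Proposition~\ref{prop:small} gives $c'>0$ such that every $f$ as in that proposition obeys
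\begin{equation}\label{eq:contract}
 \norm{Tf}^2\le\langle f,Tf\rangle\le e^{-2c'}\norm f^2 .
\end{equation}

Put $C_1=1+\log(\abs\Sigma+1)$.
Let $H$ be a proper closed subgroup, and let $u\in U$ be a unit vector fixed by $H$.
If $d(g,H)\le e^{-C_1\ell}$, then $\norm{gu-u}\le\eta/2$, where $\eta=C_2e^{-C_1\ell}$ and $C_2$ depends only on $U$.
Let $f$ be the indicator function of the ball of radius $\eta$ around $u$.
For $j\le\ell$, the function $T^jf$ is supported in at most $(\abs\Sigma+1)^\ell$ balls of radius $\eta$ centered on the unit sphere.
For $\ell$ large, independently of $H$, these balls lie in $\Omega$ and their number is at most $c/\eta$.
Applying~\eqref{eq:contract} at each step gives $\norm{T^\ell f}\le e^{-c'\ell}\norm f$.

We always have $\langle f,gf\rangle\ge0$, and $\langle f,gf\rangle\ge2^{-\dim_\RR U}\norm f^2$ when $\norm{gu-u}\le\eta/2$.
Consequently,
\[
 \mu^{*\ell}\big(\{g:d(g,H)\le e^{-C_1\ell}\}\big)\le2^{\dim_\RR U}e^{-c'\ell}.
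\]
By Theorem~\ref{thm:BdS}, $\mu$ has a positive spectral gap, which is the claimed inequality.
\end{proof}

\section{All-to-all and brickwork circuits}\label{sec:circuits}

Fix a nontrivial irrep of $\SU(2^n)$ with $n\ge n_0$.
Let $\Pi_{ij}$ be the projector onto the vectors fixed by $\SU(4)$ on qubits $i,j$.
The gap for Haar gates states that
\begin{equation}\label{eq:haar}
 \sum_{i=1}^{n-1}(\one-\Pi_{i,i+1})\succeq\frac15,
 \qquad\text{and hence}\qquad
 \avg_{i\ne j}(\one-\Pi_{ij})\succeq\frac1{5(n-1)} .
\end{equation}
With a smaller constant, and for irreps that are trivial on the center, this is~\cite[Theorem~4.1]{BH}.
The form above follows from~\cite[Corollary~8.2]{DF}, where the optimal constant for $n\ge4$ is shown to be $1-\frac45\cos\frac\pi n$.
The second inequality is the average of the first over relabelings of the qubits.
Below, $c$ denotes positive constants that depend only on $\calS$.

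\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
The commutator subgroup of the group of two-qubit circuits is dense in $\SU(4)$, so it contains a finite universal set $\calS'$.
Apply Theorem~\ref{thm:local} to $\calS'$ on a set $I$ of $n_0$ qubits.
The projector $\Pi$ there satisfies $\Pi\preceq\Pi_{ij}$ for $i,j\in I$.
Averaging over $I$ and using~\eqref{eq:haar}, we obtain, for every unit vector $v$,
\begin{equation}\label{eq:poincare}
 \avg_{i\ne j}\sum_{w\in\calS'}\norm{w_{ij}v-v}^2\ge c/n .
\end{equation}

Fix $V^0\in\calS$ and distinct qubits $i,j,k,l$.
Each $w_{ij}$ is a fixed word of total exponent zero in the letters $V_{ij},V_{ji}$ with $V\in\calS$.
Multiplying every letter by the commuting gate $(V^0_{kl})^{-1}$ does not change the value of the word.
Hence
\[
 c\norm{w_{ij}v-v}^2\le\sum_{V\in\calS}\big(\norm{V_{ij}v-V^0_{kl}v}^2+\norm{V_{ji}v-V^0_{kl}v}^2\big).
\]
Two independent steps $g,g'$ of $\nu^\calS_{\mathsf{All}}$ act on disjoint pairs with probability at least $\frac16$.
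Therefore~\eqref{eq:poincare} gives
\[
 1-\norm[\big]{\avg gv}^2=\tfrac12\avg\norm{gv-g'v}^2\ge c/n,
\]
which is the lower bound.
For the upper bound, let $v$ be the normalized vector $Z_1$ in the adjoint representation.
A step fixes it with probability at least $1-2/n$, so $\langle v,\avg gv\rangle\ge1-4/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $q=\abs{\calS\cup\{\one,\SWAP\}}$.
For a bond $e$, let $g_e$ be its random gate, $M_e=\avg g_e$, and $D_e(v)=(\avg\norm{g_ev-v}^2)^{1/2}$.
In a window of $n_0$ consecutive qubits, every $V_{ij}$ is a product of a bounded number of gates on the bonds of the window.
Sum Theorem~\ref{thm:local} over the windows.
Each bond lies in at least one and at most $n_0$ of them, so~\eqref{eq:haar} gives
\begin{equation}\label{eq:chain}
 \sum_eD_e(v)^2\ge c\norm v^2\qquad\text{for all }v .
\end{equation}

We now adapt the proof of the detectability lemma in~\cite{AAV}.
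Apply the operators $M_e$ to a vector $v$ in the order of the circuit.
Let $v_e$ be the vector just before $M_e$ acts, let $v'$ be the final vector, and put $d_e=D_e(v_e)$.
Since $g_e=\one$ with probability $1/q$,
\[
 \norm{M_ev_e-v_e}\le d_e,\qquad \norm{v_e}^2-\norm{M_ev_e}^2\ge d_e^2/q .
\]
A step on a bond disjoint from $e$ does not increase $D_e$.
A step on any bond $e'$ increases it by at most $2d_{e'}$.
Hence $D_e(v')\le3\sum_{e'\cap e\ne\emptyset}d_{e'}$, a sum of at most three terms.
By~\eqref{eq:chain},
\[
 c\norm{v'}^2\le81\sum_ed_e^2\le81q\big(\norm v^2-\norm{v'}^2\big).
\]
Thus $\norm{v'}\le(1+c/(81q))^{-1/2}\norm v$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (1) is the argument of~\cite{HRC}.
By the volume bound for nets in a normed space of real dimension $2\cdot4^n$, a ball of radius $\epsilon/2$ in $\SU(2^n)$ has Haar measure $\alpha\ge(\epsilon/5)^{2\cdot4^n}$.
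Let $f$ and $f'$ be the indicator functions of such balls around $\one$ and around the target.
If $g$ is the product of $\ell$ steps of $\nu^\calS_{\mathsf{All}}$, then
\[
 \avg\langle f',gf\rangle\ge\alpha^2-(1-c_\calS/n)^\ell\alpha .
\]
This is positive for some $\ell=\calO(n4^n\log\frac1\epsilon)$.
Some circuit of that length is then within $\epsilon$ of the target.

For part (2), a walk with gap $\Delta$ is an approximate $t$-design with multiplicative error $\epsilon$ after $\calO(\Delta^{-1}(nt+\log\frac1\epsilon))$ steps~\cite{BHH}; see also~\cite[\S5]{BH}.
Now apply Theorem~\ref{thm:main}.
\end{proof}

\end{document}
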